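# The Achievable Regret Rates of Lipschitz Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regret bound for a Lipschitz bandit problem may hold uniformly over payoff functions, or for each fixed payoff function with its own constant. Without contexts the second requirement can be far weaker, and its optimal exponent is determined by the max-min-covering dimension of Kleinberg, Slivkins and Upfal. We determine the rates of this second kind in the presence of contexts, up to constant factors.

In our setting the actions (ads) form any compact metric space. The contexts (queries) lie in a space with padded decompositions, such as a doubling space or a taxonomy. They are independent with arbitrary laws, which includes every fixed sequence. We define an explicit geometric cost and prove that a rate $f=\omega(\log T)$ is achievable if and only if two conditions hold. The cost must be $O(f)$ once *finitely* many queries are solved for free, and the ad space must be a *countable* union of sets of cost $O(f)$.

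For worst-case queries no padding is needed, and there is a dichotomy. If the query space is infinite, instance-dependent constants give no improvement on the minimax rate. If it is finite, we obtain an exact criterion that is new even for context-free bandits. In particular, $O(\sqrt T)$ is achievable only on countable ad spaces.

## 1 INTRODUCTION

A search engine that places an ad next to a query learns only whether that ad was clicked. To learn quickly, it has to share information among similar queries and similar ads. Lu et al. [2010] modeled this with a metric space $X$ of queries, a metric space $Y$ of ads, and an unknown Lipschitz click probability $\mu(x,y)$. For well-behaved spaces of dimensions $a$ and $b$, they showed that the minimax regret over $T$ rounds has exponent $\frac{a+b+1}{a+b+2}$.

Their lower bound uses a different $\mu$ for each horizon. A search engine, however, faces one $\mu$ for a long time. Call a rate $f$ *achievable* if some algorithm has regret at most $C_\mu f(T)$ for every $\mu$ and $T$. When there is only one query, achievable rates can be much smaller than the minimax rate. For example, every $f=\omega(\log T)$ is achievable on a countable compact ad space, whatever its covering dimension [Kleinberg et al., 2019].

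Lu et al. discuss this difference but leave open what happens to it when there are contexts. They also ask for a dimension that treats the two spaces jointly, and for a way to exploit queries that concentrate on hot topics. We answer all three questions.

Let $n_T(S)$ be the expected number of the first $T$ queries that fall in $S$. Let $\mathcal M(V,r)$ be the $r$-packing number of a set of ads $V$. The accuracy to which nearby queries allow us to optimize over $V$ at $x$ is the *resolution*

$$\rho_T^V(x)=\inf\{r>0:\ r^2\,n_T(B(x,r))\ge \mathcal M(V,r)-1\}.$$

For a finite set $E\subseteq X$ of *anchors*, define the costs

$$\Phi_T(V)=\int\rho_T^V\,dn_T,\qquad \Phi_T(V,E)=\int\min\{\rho_T^V(x),\,L_X(x,E)\}\,dn_T(x),$$

where $L_X$ is the query metric. In the second cost, a query may borrow the best ad of an anchor and pay its distance to that anchor. Section 1.2 gives the remaining definitions.

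**Theorem 1.** *Let $X$ be $\lambda$-padded, and let the queries be independent with arbitrary laws.*

- *There are absolute constants $c,C>0$ such that one algorithm, which knows neither the laws nor $T$, has regret at most $C\,\Phi_T(Y)$ for all $\mu$ and $T$. For every algorithm and every $T$, some $\mu$ gives regret at least $c\,\Phi_T(Y)/\lambda$.*
- *Let $f(T)/\log T\to\infty$. Then $f$ is achievable if and only if there are a finite set $E\subseteq X$ and nonempty sets $Y_1,Y_2,\dots$ with union $Y$ such that*

$$\text{(A)}\quad\Phi_T(Y,E)=O(f(T)),\qquad\qquad\text{(B)}\quad\Phi_T(Y_j)=O(f(T))\ \text{ for every } j.$$

*The constant in (B) may depend on $j$. The two conditions are necessary for every rate $f$.*

The second part is our main result. It treats the two spaces differently: the ads may be cut into countably many pieces, but only finitely many queries may be exempted. This asymmetry leads to a dichotomy for worst-case queries. Define

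$$\varepsilon_T(S,V)=\inf\{r>0:\ Tr^2\ge \mathcal M(S,r)\,(\mathcal M(V,r)-1)\},$$

and write $\varepsilon_T(V)$ when $S$ is a single point.

**Theorem 2.** *The following hold whether or not $X$ is padded.*

- *For every $T$, the minimax regret over instances and query sequences is within absolute constant factors of $T\varepsilon_T(X,Y)$.*
- *If $X$ is infinite, then $f$ is achievable against all sequences if and only if $T\varepsilon_T(X,Y)=O(f(T))$.*
- *If $X$ is finite and $f(T)/\log T\to\infty$, then $f$ is achievable against all sequences if and only if $Y$ is a countable union of sets $V$ with $T\varepsilon_T(V)=O(f(T))$.*

**Corollary 3.** *Let $X$ be padded, and let the queries be i.i.d. from a law with infinite support. Then $f$ is achievable if and only if $\Phi_T(Y)=O(f(T))$.*

As an illustration, take $Y=\{0,1,\frac12,\frac13,\dots\}$, for which $\mathcal M(Y,r)\asymp r^{-1/2}$.

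- With finitely many queries, every $\omega(\log T)$ rate is achievable.
- With the zero-dimensional query space $\{0,\frac12,\frac14,\frac18,\dots\}$, the best rate against all sequences is $T^{3/5}(\log T)^{2/5}$.
- For the fixed sequence $x_t=t^{-\alpha}$ in $[0,1]$, with $\frac25\le\alpha<1$, the best rate is $T^{1-\alpha}$. Here singletons satisfy (B), and $E=\{0\}$ gives (A). No finite $E$ does better, because $\rho^Y_T\ge\varepsilon_T(Y)\asymp T^{-2/5}$.

Section 2 presents the algorithm and Section 3 the lower bounds. Section 4 derives Theorem 2 and Corollary 3.

### 1.1 RELATED WORK

The closest results are those of Kleinberg et al. [2019] on context-free bandits and of Lu et al. [2010] on contextual ones. We compare with both in Section 1.3.

Running one learner in each cell of the context space goes back at least to Hazan and Megiddo [2007]. Akhavan et al. [2024] give a general reduction of this type. Slivkins [2014] builds the cells online and adapts to benign arrivals, with bounds that involve covering numbers and the doubling constant. Our clustering routine is a variant of his meta-algorithm.

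For random contexts and finitely many arms, Rigollet and Zeevi [2010] and Perchet and Rigollet [2013] find minimax rates, and Suk and Kpotufe [2021] handle covariate shift. Potfer and Perchet [2026] refine bounds that depend on the near-optimal sets of one payoff function. Blanchard et al. [2023] characterize the context processes that permit sublinear regret. To our knowledge, achievable rates have not been characterized for contextual Lipschitz bandits.

Several of our ingredients come from other fields.

- The resolution is an analogue of the facility-location radius of Mettu and Plaxton [2003], and of the spread function used in regression by Schmidt-Hieber and Zamolodtchikov [2024].
- Countable unions characterize nonuniform PAC learning [Benedek and Itai, 1994] and define the fractal packing dimension [Tricot, 1982].
- Following the first unrefuted hypothesis is the method of Gold [1967].
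- Placing infinitely many disjoint families of bumps in one instance is the usual route to individual lower bounds in regression [Györfi et al., 2002, Chapter 3].

### 1.2 NOTATION

Throughout, $(X,L_X)$ is complete and separable. The space $(Y,L_Y)$ is compact, with at least two points and diameter at most $1$. Truncating $L_Y$ at $1$ does not change the set of instances. Compactness, after completion, is necessary for sublinear rates even with one query [Kleinberg et al., 2019, Theorem 1.8]. Balls $B(x,r)$ are closed, $L_X(x,\emptyset)=\infty$, and $\infty\cdot0=0$.

**Definition 4.** An *instance* is a function $\mu:X\times Y\to[0,1]$ with

$$|\mu(x,y)-\mu(x',y')|\le L_X(x,x')+L_Y(y,y').$$

In round $t$ a query $x_t$ is drawn from a law $P_t$, independently of the past. Point masses give fixed sequences. A possibly randomized algorithm $A$ sees $x_t$ and shows an ad $y_t$. It receives a fresh random payoff in $[0,1]$ whose law depends only on $(x_t,y_t)$ and has mean $\mu(x_t,y_t)$. Its *regret* is

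$$\mathcal R_A(\mu,T)=\mathbf E\sum_{t=1}^T\Big[\max_{y}\mu(x_t,y)-\mu(x_t,y_t)\Big].$$

A rate $f:\mathbb N\to[1,\infty)$ is *achievable* if some $A$ has $\sup_T\mathcal R_A(\mu,T)/f(T)<\infty$ for every $\mu$. It is *achievable against all sequences* if one $A$ has this property for every fixed query sequence.

We put $n_T=P_1+\dots+P_T$. The packing number $\mathcal M(Z,r)$ is the largest size of an *$r$-separated* subset of $Z$, meaning one whose points are at distance at least $r$ from each other. Write $\kappa_V(r)=\mathcal M(V,r)-1$.

Call a pair $(x,r)$ *heavy* for $V$ if $r^2n_T(B(x,r))\ge\kappa_V(r)$. If $(x,r)$ is heavy, then so is every $(x',r')$ with $r'\ge r+L_X(x,x')$. The following facts are immediate.

- The pair $(x,r)$ is heavy for $r>\rho^V_T(x)$ and is not heavy for $r<\rho_T^V(x)$.
- The function $\rho_T^V$ is $1$-Lipschitz and is monotone in $V$.
- We have $\varepsilon_T(V)\le\rho_T^V\le1$.

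**Definition 5.** Let $\lambda\ge1$. The space $X$ is *$\lambda$-padded* if the following holds for every $r>0$ and every finite Borel measure on $X$. There are finitely many Borel sets of diameter at most $r$, at distance at least $r/\lambda$ from each other, that together carry at least a third of the mass.

Ultrametric spaces, such as taxonomies, are $1$-padded. Standard random partitions show that a space of doubling dimension $D$ is $O(1+D)$-padded [Gupta et al., 2003, Lee and Naor, 2005]. Every $m$-point space is $O(\log 2m)$-padded [Bartal, 1996]. Padding is used only in Lemma 13.

### 1.3 COMPARISON WITH Kleinberg et al. [2019] AND Lu et al. [2010]

Kleinberg et al. prove two theorems for a single query. If $d$ is the max-min-covering dimension of $Y$, then $T^\gamma$ is achievable for $\gamma>\frac{d+1}{d+2}$ and, when $d>0$, not for $\gamma<\frac{d+1}{d+2}$ (their Theorem 1.5). Also, every $\omega(\log T)$ rate is achievable if $Y$ is countable, and no $o(\sqrt T)$ rate is achievable otherwise (their Theorem 1.6).

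Our criterion decides every rate in $\omega(\log T)$. Taking $T$ of order $r^{-(d+2)}$ in the definition of $\varepsilon_T$ shows that, for $d\ge0$,

$$T\varepsilon_T(S,V)=O\big(T^{\frac{d+1}{d+2}}\big)\iff \mathcal M(S,r)\,\kappa_V(r)=O(r^{-d}).$$

So for finite $X$, the rate $T^{\frac{d+1}{d+2}}$ itself is achievable exactly when $Y$ is a countable union of sets with packing numbers $O(r^{-d})$. The case $d=0$ rules out $O(\sqrt T)$ on every uncountable space. Our algorithm also does without their transfinite decomposition. The condition $f=\omega(\log T)$ cannot be dropped, since $\log T$ is not achievable on any infinite ad space (their Theorem 1.7).

For infinite $X$, the same rate is achievable exactly when $\mathcal M(X,r)\mathcal M(Y,r)=O(r^{-d})$. The joint dimension requested by Lu et al. is therefore the covering dimension of $X\times Y$. It governs uniform and instance-dependent bounds alike, and the max-min-covering dimension plays no role.

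## 2 ANCHORED-CLUSTERING ALGORITHM

We first describe a routine $\mathrm{Cluster}(V)$ that competes with the best ad in a set $V\subseteq Y$. The full algorithm combines copies of this routine. We use one known result.

**Finite-armed bandits** [Audibert and Bubeck, 2009, Zimmert and Seldin, 2021]. *There are an absolute constant $C_0$ and a $K$-armed bandit algorithm with the following guarantee. On any fixed sequence of payoff vectors in $[0,1]^K$, and for every $m$, its expected regret to the best arm after $m$ rounds is at most $C_0\sqrt{(K-1)m}$.*

The guarantee extends to independent random payoffs by drawing them in advance.

**Description of $\mathrm{Cluster}(V)$.** The routine sees every query, but it may be asked for an ad in only some rounds. If $V$ is a single ad, it shows that ad. Otherwise let $r_t$ be the smallest integer power of two $r$ such that

$$r^2\cdot\#\{s\le t:\ L_X(x_s,x_t)\le r\}\ge\kappa_V(r).\tag{1}$$

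This is well defined, since (1) holds for $r=2$ and fails for small $r$.

When asked for an ad, the routine assigns the round to a cluster of scale $r_t$ whose center is within $4r_t$ of $x_t$. If there is none, it opens one centered at $x_t$. Each cluster of scale $r$ runs its own finite-armed algorithm on a largest $r$-separated subset of $V$.

In Lemmas 6–8 we fix the queries $x_1,\dots,x_T$, a set $V$ with at least two ads, and a finite set $E$. Heaviness refers to the counting measure of these queries. We write $\hat\rho$ for the corresponding resolution, and put

$$\kappa=\kappa_V,\qquad\sigma_t=\min\{\hat\rho(x_t),L_X(x_t,E)\},\qquad\hat\Phi=\sum_{t\le T}\sigma_t.$$

Lemma 6 pays for opening clusters. Lemma 7 pays for not knowing the future queries.

**Lemma 6.** *Let $\mathcal B$ be a set of heavy pairs $(z,r)$, with $r$ a power of two and $L_X(z,E)\ge3r$. Suppose that distinct pairs with the same $r$ have centers more than $4r$ apart. Then*

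$$\sum_{(z,r)\in\mathcal B}\frac{\kappa(r)}r\le16\,\hat\Phi .$$

*Proof.* Fix $(z,r)\in\mathcal B$ with $\kappa(r)\ge1$. Consider the heavy pairs $(z',r')$ with $r'$ a power of two and $L_X(z,z')+2r'\le2r$. The pair $(z,r)$ is one of them, and all of them satisfy $Tr'^2\ge1$. So we can choose one with the smallest $r'$.

Let $x_t\in B(z',r')$. Then $L_X(z,x_t)+r'\le2r$, so by minimality $(x_t,r'/2)$ is not heavy. Hence $\hat\rho(x_t)\ge r'/2$. Also $x_t\in B(z,2r)$, so $L_X(x_t,E)\ge r$. There are at least $\kappa(r')/r'^2\ge\kappa(r)/r'^2$ such rounds. Therefore

$$\kappa(r)\le4\sum_{t:\,x_t\in B(z,2r)}\min\{\sigma_t,r\}^2 .$$

For each $r$ the balls $B(z,2r)$ are disjoint. Summing over powers of two gives

$$\sum_{\mathcal B}\frac{\kappa(r)}r\le4\sum_t\Big(\sum_{r\le\sigma_t}r+\sum_{r>\sigma_t}\frac{\sigma_t^2}r\Big)\le16\sum_t\sigma_t.\qquad\square$$

**Lemma 7.** *We have $\sum_{t\le T}\min\{r_t,L_X(x_t,E)\}\le20\,\hat\Phi$.*

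*Proof.* Call the summand $u_t$. Rounds with $u_t\le16\sigma_t$ contribute at most $16\hat\Phi$. Give every other round the label $s$, where $s$ is the power of two with $8s<u_t\le16s$. For such a round $L_X(x_t,E)>8s$ and $\hat\rho(x_t)=\sigma_t<s$, so $(x_t,s)$ is heavy.

For each $s$, choose a maximal set of queries with label $s$ that are more than $4s$ apart. Assign each round with label $s$ to a chosen query within distance $4s$.

Suppose $m$ rounds are assigned to one chosen query. Their queries are within $8s$ of each other. The last of these rounds has $r_t>8s$, so (1) fails at $8s$. Thus $64s^2m<\kappa(8s)\le\kappa(s)$, and these rounds contribute at most $16sm\le\kappa(s)/(4s)$. By Lemma 6, the sum over all chosen queries and labels is at most $4\hat\Phi$. $\square$

**Lemma 8.** *Suppose $\mathrm{Cluster}(V)$ is asked for ads in a fixed set $D\subseteq\{1,\dots,T\}$ of rounds, and that $L_X(x_t,E)\ge3r_t$ for all $t\in D$. Then, for an absolute constant $C_1$,*

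$$\mathbf E\sum_{t\in D}\Big[\sup_{y\in V}\mu(x_t,y)-\mu(x_t,y_t)\Big]\le C_1\hat\Phi .$$

*Proof.* Consider a cluster with center $z$ and scale $r$ that receives $m$ rounds. Every ad of $V$ is within $r$ of one of its arms. So the arm that is best at $z$ loses at most $r$ at $z$, and at most $9r$ at any query of the cluster. The cluster therefore contributes at most

$$9rm+C_0\sqrt{\kappa(r)m}\le(9+C_0)\,rm+C_0\,\kappa(r)/r.$$

The products $rm$ add up to $\sum_{t\in D}r_t$, which is at most $20\hat\Phi$ by Lemma 7. The pairs $(z,r)$ satisfy the hypotheses of Lemma 6, which bounds the remaining terms. $\square$

**Lemma 9.** *For independent queries, $\mathbf E\hat\Phi\le4\,\Phi_T(V,E)$.*

*Proof.* Condition on $x_t=x$, and take $s>\rho_T^V(x)$. If $\kappa(s)=0$, then $\hat\rho(x)\le s$.

Otherwise, the number $N$ of queries in $B(x,s)$ is a sum of independent indicators with mean $m\ge n_T(B(x,s))\ge\kappa(s)/s^2$. By Chebyshev's inequality, $\Pr[N<m/4]\le16/(9m)\le2s^2$. If $N\ge m/4$, then $(2s)^2N\ge\kappa(s)\ge\kappa(2s)$, so $\hat\rho(x)\le2s$.

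Since $\hat\rho\le1$, in both cases the conditional mean of $\hat\rho(x)$ is at most $2s+2s^2$. Letting $s$ decrease to $\rho_T^V(x)\le1$ bounds it by $4\rho_T^V(x)$. The conditional mean of $\sigma_t$ is therefore at most $4\min\{\rho_T^V(x),L_X(x,E)\}$. Integrate against $P_t$ and sum over $t$. $\square$

Lemmas 8 and 9, with $V=Y$ and $E=\emptyset$, prove the upper bound in the first part of Theorem 1. They also prove sufficiency in the second part when $E=\emptyset$. Assume from now on that $E\ne\emptyset$.

**Description of anchored clustering.** The inputs are $E$, the sets $Y_j$, and a rate $f$ with $f(T)/\log T\to\infty$. The query laws are not needed. For each $i\ge1$, fix a finite set $S_i\subseteq Y$ that contains a $2^{-i}$-dense subset of each of $Y,Y_1,\dots,Y_i$. Put

$$a_i=4^i\big\lceil\ln(2^{i+1}|E||S_i|)\big\rceil .$$

Phase $p\ge1$ consists of the rounds $t_{p-1}<t\le t_p$, where $t_0=0$ and $t_p=2^{2^p}$. Let $I_p$ be the largest $I\in\{0,\dots,p\}$ with

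$$|E|\sum_{i\le I}a_i|S_i|\le\inf_{T>t_{p-1}}\frac{f(T)}{\log_2 2T}.\tag{2}$$

Then $I_p$ is nondecreasing and tends to infinity.

In phase $p$ there is a *test* $(e,i)$ for each $e\in E$ and $i\le I_p$. The test shows each ad of $S_i$ exactly $a_i2^p$ times, in a fixed order, on queries within $2^{-i}$ of $e$. If it finishes, with average payoffs $\bar\mu$, it *refutes at $e$* each index $j\le i$ for which

$$\max_{S_i}\bar\mu-\max_{S_i\cap Y_j}\bar\mu>5\cdot2^{-i}.\tag{3}$$

In round $t$ the algorithm computes $r_t$ from (1) with $V=Y$. It finds an anchor $e$ nearest to $x_t$ and applies the first of the following rules that fits. All ties are broken in a fixed order.

1. If $L_X(x_t,e)\ge3r_t$, ask $\mathrm{Cluster}(Y)$ for an ad.
2. If the current phase has an unfinished test $(e,i)$ with $L_X(x_t,e)\le2^{-i}$, use the round for such a test.
3. Ask $\mathrm{Cluster}(Y_j)$, where $j$ is the smallest index not refuted at $e$ in the current phase.

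**Lemma 10.** *For every instance $\mu$ there are indices $j_e$, $e\in E$, and a constant $C_\mu$ such that, for all query laws and all $T$, anchored clustering satisfies*

$$\mathcal R_A(\mu,T)\le C_\mu\Big(f(T)+\Phi_T(Y,E)+\sum_{e\in E}\Phi_T(Y_{j_e})\Big).$$

*Proof.* Let $g_{e,j}=\max_Y\mu(e,\cdot)-\sup_{Y_j}\mu(e,\cdot)$. Since $Y$ is compact, some $Y_j$ contains an optimal ad for $e$. Let $j_e$ be the first index with $g_{e,j}=0$. Choose $i^*\ge\max_ej_e$ so large that $g_{e,j}>10\cdot2^{-i^*}$ for all $e$ and all $j<j_e$.

The rule and the routine used in each round are determined by the queries and the payoffs of the tests. Conditionally on these, each routine is asked for ads in a fixed set of rounds. So Lemmas 8 and 9 apply to each routine.

*Rule 1.* These rounds cost at most $4C_1\Phi_T(Y,E)$.

*Rule 2.* If $T$ lies in phase $p$, then $2^{p-1}\le\log_22T$. By (2), the number of test rounds up to $T$ is at most $2^{p+1}f(T)/\log_22T\le4f(T)$.

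*Rule 3.* Call a phase *accurate* if every finished test $(e,i)$ in it has $|\bar\mu(y)-\mu(e,y)|\le2\cdot2^{-i}$ for all $y\in S_i$. Given the queries, each average has bias at most $2^{-i}$. By Hoeffding's inequality, phase $p$ is inaccurate with probability at most

$$\sum_i2|E||S_i|\exp(-2^{p+1}a_i4^{-i})\le\sum_i2^{-i}\exp(-2^p)\le1/t_p.$$

So inaccurate phases cost at most $1$ each in expectation, which is $O(f(T))$ in total. The finitely many phases with $I_p<i^*$ cost a constant.

Consider any other phase. In it, the left side of (3) is within $5\cdot2^{-i}$ of $g_{e,j}$. Hence $j_e$ is never refuted at $e$. Once the test $(e,i^*)$ has finished, every smaller index is refuted. There are two kinds of rounds under rule 3.

- If $L_X(x_t,e)>2^{-i^*}$, the regret of the round is at most $1\le2^{i^*}L_X(x_t,e)$.
- If $L_X(x_t,e)\le2^{-i^*}$, the test $(e,i^*)$ has finished, since otherwise rule 2 would have applied. The round goes to $\mathrm{Cluster}(Y_{j_e})$. Its regret is at most $2L_X(x_t,e)$ plus its regret relative to $Y_{j_e}$.

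Under rule 3 we have $L_X(x_t,e)\le3\min\{r_t,L_X(x_t,E)\}$. By Lemmas 7 and 9, these distances have expected sum at most $240\,\Phi_T(Y,E)$.

Finally, the regret relative to $Y_{j_e}$ is nonnegative in every round given to $\mathrm{Cluster}(Y_{j_e})$. Its expected total is at most $4C_1\Phi_T(Y_{j_e})$, by Lemmas 8 and 9 with no anchors. It is zero if $Y_{j_e}$ is a single ad. $\square$

This proves that (A) and (B) are sufficient.

## 3 A MATCHING LOWER BOUND

To rule out a rate we need one instance that is hard at infinitely many horizons. The obstacle is that a good ad planted for one horizon is eventually found, and it then dominates the smaller bumps planted for later horizons. We can avoid this by planting later bumps at different queries, or by planting them on top of earlier ones. The first method works whenever (A) fails. The second covers all remaining cases.

All payoffs in this section are Bernoulli. We begin with a version of the finite-armed lower bound of Auer et al. [2002].

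**Lemma 11.** *Let $v_1,\dots,v_K$ be $r$-separated ads with $K\ge2$, and put $D_i=\{y:L_Y(y,v_i)<r/2\}$. Let $G,U\subseteq X$ be Borel sets with $r^2n_T(U)\le K$. Let $\mu_0,\dots,\mu_K$ be instances with values in $[\frac12,\frac34]$ such that, for each $i\ge1$:*

- *$|\mu_i-\mu_0|\le r/8$, and $\mu_i=\mu_0$ outside $U\times D_i$;*
- *under $\mu_i$, every ad outside $D_i$ has regret at least $h$ at every query in $G$.*

*Then for any algorithm, the regret incurred under $\mu_i$ on queries in $G$ up to time $T$, averaged over $i=1,\dots,K$, is at least $h\,n_T(G)/4$.*

*Proof.* Let $Q_i$ be the law of the first $T$ rounds under $\mu_i$. The divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$, which here is at most $r^2/12$. The sets $D_i$ are disjoint, so the chain rule gives

$$\sum_i\mathrm{KL}(Q_0\|Q_i)\le\frac{r^2}{12}\sum_i\sum_tQ_0(x_t\in U,\ y_t\in D_i)\le\frac K{12}.$$

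Let $\delta_i$ be the total variation distance between $Q_0$ and $Q_i$. By Pinsker's and Jensen's inequalities, the average of the $\delta_i$ is at most $\sqrt{1/24}<1/4$.

Given the past, the probability of the event $\{x_t\in G,\ y_t\in D_i\}$ lies in $[0,P_t(G)]$ and does not depend on the instance. So its probability under $Q_i$ exceeds its probability under $Q_0$ by at most $\delta_iP_t(G)$. Averaging over $i$ gives at most $(\frac1K+\frac14)P_t(G)\le\frac34P_t(G)$. Round $t$ therefore contributes at least $hP_t(G)/4$ on average. $\square$

**Hard instances.** A *patch* for horizon $T$ is a triple $(G,r,h)$, where $G\subseteq X$ is a nonempty Borel set and $0<h\le r/8$. We call $G$ its *core* and $U=\{x:L_X(x,G)<h\}$ its *support*. We require

$$\mathcal M(Y,r)\ge2\qquad\text{and}\qquad r^2n_T(U)\le\mathcal M(Y,r).$$

The *value* of the patch is $h\,n_T(G)$. The value of a family of patches is the sum of their values.

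**Lemma 12.** *For $k=1,2,\dots$, let $\mathcal F_k$ be a finite family of patches for horizon $T_k$, with value $w_k$. Suppose that all supports, in all families, are pairwise disjoint. Then every algorithm has regret at least $w_1/4$ at time $T_1$ on some instance. On some instance it also has regret at least $w_k/8$ at time $T_k$ for infinitely many $k$.*

*Proof.* For each patch independently, draw $v$ uniformly from a largest $r$-separated subset of $Y$, and form the bump

$$\big(h-L_X(x,G)-L_Y(y,v)\big)_+ .$$

Let $\mu$ be $\frac12$ plus the supremum of all the bumps. This is an instance with values in $[\frac12,\frac58]$.

Let $Z_k$ be the expected regret under $\mu$, up to time $T_k$, on queries in the cores of $\mathcal F_k$. Then $0\le Z_k\le w_k$. For each patch, condition on all other draws and apply Lemma 11, with $\mu_0$ the instance that lacks this bump. This gives $\mathbf EZ_k\ge w_k/4$, which proves the first claim.

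It also gives $\Pr[Z_k\ge w_k/8]\ge1/8$ for every $k$. By Fatou's lemma, these events occur infinitely often with probability at least $1/8$. $\square$

**Lemma 13.** *Let $X$ be $\lambda$-padded and $S\subseteq X$ Borel. Let $\sigma$ be $1$-Lipschitz with $0\le\sigma\le\rho_T^Y$. There is a finite family of patches for horizon $T$, with disjoint supports, whose value is at least*

$$\frac1{192\lambda}\int_S\sigma\,dn_T .$$

*Each of its patches has $G\subseteq S$, $\operatorname{diam}G\le r/2$, and $\sigma>r$ on $G$.*

*Proof.* For $r=2^{-i}$ let $S_r=\{x\in S:r<\sigma(x)\le2r\}$. Then $\sum_rr\,n_T(S_r)\ge\frac12\int_S\sigma\,dn_T$. Keep finitely many $i$, all of the same parity, whose terms sum to at least $\frac18\int_S\sigma\,dn_T$.

For each retained $r$, apply Definition 5 with diameter $r/2$ to the restriction of $n_T$ to $S_r$. Intersect the resulting sets with $S_r$, and use the nonempty ones as cores, with $h=r/(8\lambda)$. They carry at least a third of $n_T(S_r)$, which gives the stated value.

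Cores with the same $r$ are at least $4h$ apart. Cores with scales $r$ and $r'\le r/4$ are at least $r-2r'\ge r/2$ apart, because $\sigma$ is Lipschitz. So the supports are disjoint.

If $x\in G$, then $U\subseteq B(x,r)$ and $r<\rho_T^Y(x)$. Hence $r^2n_T(U)<\mathcal M(Y,r)-1$, which gives both requirements on a patch. $\square$

Taking $S=X$ and $\sigma=\rho_T^Y$ in Lemma 13, and then applying Lemma 12, gives regret at least $\Phi_T(Y)/(768\lambda)$. This completes the first part of Theorem 1.

**Lemma 14.** *If $X$ is padded and $f$ is achievable, then (A) holds for some finite $E$.*

*Proof.* Call a Borel set $S$ *costly* if, for every finite $E$,

$$\int_S\min\{\rho_T^Y,L_X(\cdot,E)\}\,dn_T\ne O(f(T)).$$

If a finite union of sets is costly, then one of the sets is costly. Otherwise we could pool their anchors.

Suppose that $X$ is costly. We construct families as in Lemma 12 with $w_k\ge kf(T_k)$, which contradicts achievability.

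*Case 1: there are a costly set $S_1$ and $\delta\in(0,1]$ such that $S_1$ has no costly subset of diameter at most $\delta$.* Suppose a costly $S_k\subseteq S_1$ is given. Apply Lemma 13 to $S_k$ with $\sigma=\min\{\rho_T^Y,\delta/3\}$. Since $\sigma\ge(\delta/3)\rho_T^Y$, some horizon $T_k$ gives a family of value at least $kf(T_k)$.

Obtain $S_{k+1}$ by deleting from $S_k$ all points within $\delta/3$ of a core. This deletes finitely many sets of diameter at most $\delta$, so $S_{k+1}$ is costly. Cores from different stages are at least $\delta/3$ apart, and every $h$ is less than $\delta/24$. So all supports are disjoint.

*Case 2: every costly set has costly subsets of arbitrarily small diameter.* Take a nested sequence of costly sets whose diameters tend to zero. By completeness their closures share a point $e$. Every ball around $e$ is costly.

At stage $k$, apply Lemma 13 to $B(e,\delta_k)$ with $\sigma=\min\{\rho_T^Y,L_X(\cdot,e)\}$, starting from $\delta_1=1$. Choose $T_k$ so that the value is at least $kf(T_k)$. Each core is at distance at least its own $r$ from $e$, and $r<\delta_k$. So the finitely many supports lie in $B(e,2\delta_k)$ and stay away from $e$. Choose $\delta_{k+1}$ so that $B(e,2\delta_{k+1})$ misses all supports constructed so far. $\square$

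For condition (B) we measure the difficulty of a set of ads near a single query $e$:

$$W_T(V,e)=\sup\{r\,n_T(B(e,r/4)):\ 0<r<\rho_T^V(e)\}.$$

The supremum of the empty set is $0$. This quantity is monotone in $V$.

**Lemma 15.** *If $f$ is achievable and $e\in X$, then $Y$ is a countable union of sets $V$ with $W_T(V,e)=O(f(T))$.*

*Proof.* Call such sets *cheap*. Let $O$ be the union of all open subsets of $Y$ that can be covered by countably many cheap sets. Since $Y$ has a countable base, $O$ can be covered in this way too.

Suppose that $Z=Y\setminus O$ is nonempty. Then no nonempty relatively open subset of $Z$ is cheap. Indeed, if $O'$ is open and $Z\cap O'$ is cheap, then $O'$ has a countable cheap cover, so $O'\subseteq O$.

We build a tree whose nodes carry nonempty relatively open subsets of $Z$. The root has depth $1$ and carries $Z$. At a node of depth $k$ carrying $V$, choose $T$ and $0<r<\rho_T^V(e)$ with

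$$2^{-k}\,r\,n_T(B(e,r/4))\ge k\,f(T).$$

Then $K=\mathcal M(V,r)$ satisfies $K\ge2$ and $r^2n_T(B(e,r))<K$. The node has one child for each point $v$ of a largest $r$-separated subset of $V$. That child carries $\{y\in V:L_Y(y,v)<r/8\}$.

An infinite branch gives sequences $T_k,r_k,v_k$. We have $r_1\le1$ and $r_{k+1}\le r_k/4$, and $L_Y(v_l,v_k)<r_k/8$ for $l>k$. Associate with the branch the function $\mu=\frac12+\sum_kb_k$, where

$$b_k(x,y)=2^{-k-1}\min\Big\{\frac{r_k}4,\ \Big(\frac{r_k}2-\max\{L_X(x,e),L_Y(y,v_k)\}\Big)_+\Big\}.$$

The Lipschitz constants sum to at most $\frac12$, and $\sum_{l\ge k}b_l\le r_k/8$. So $\mu$ is an instance with values in $[\frac12,\frac58]$.

The tail $\sum_{l\ge k}b_l$ vanishes unless $x\in B(e,r_k)$ and $L_Y(y,v_k)<r_k/2$. For every $x$, the ad $v_k$ maximizes each $b_l(x,\cdot)$ with $l<k$. Hence at any query in $B(e,r_k/4)$, every ad at distance at least $r_k/2$ from $v_k$ has regret at least $h=2^{-k-3}r_k$.

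Now fix an algorithm and a node of depth $k$. Take any one branch through each of its children. Lemma 11 applies to these instances with

$$\mu_0=\tfrac12+\sum_{l<k}b_l,\qquad U=B(e,r_k),\qquad G=B(e,r_k/4).$$

Their average regret at time $T_k$ is therefore at least $kf(T_k)/32$. The branches were arbitrary, so for some child *every* branch through it has at least this regret. Moving to such a child at every depth gives one instance on which $\mathcal R_A(\mu,T)/f(T)$ is unbounded. This contradicts achievability, so $Z$ is empty. $\square$

**Lemma 16.** *For every nonempty $V\subseteq Y$ and every finite $E$,*

$$\Phi_T(V)\le9\,\Phi_T(Y,E)+3\sum_{e\in E}W_T(V,e).$$

*Proof.* The case $E=\emptyset$ follows from monotonicity. Otherwise, given $x$, let $e$ be a nearest anchor. Put $d=L_X(x,e)$ and $q=\rho_T^V(e)$. Then $\rho_T^V(x)\le\min\{\rho_T^Y(x),\,q+d\}$.

If $d\ge q/8$, this is at most $9\min\{\rho_T^Y(x),d\}$. If $d<q/8$, put $r=q/2$. Then $x\in B(e,r/4)$ and $\rho_T^V(x)\le3r$. Integrating against $n_T$ gives the claim. $\square$

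We can now finish the proof of Theorem 1. Suppose $f$ is achievable. Lemma 14 gives a finite $E$ satisfying (A). Lemma 15 gives a countable cover of $Y$ for each $e\in E$. The common refinement of these finitely many covers is countable. By Lemma 16, its nonempty members satisfy (B).

## 4 WORST-CASE AND I.I.D. QUERIES

*Proof of Theorem 2, first part.* Fix a query sequence, a set $V$ and $r>0$. Among the queries with $\rho_T^V>r$, take a maximal $r$-separated subset. The balls of radius $r$ around its points cover these queries, and each contains fewer than $\kappa_V(r)/r^2$ of them.

So at most $\mathcal M(X,r)\kappa_V(r)/r^2$ rounds have $\rho_T^V(x_t)>r$. For $r>s>\varepsilon_T(X,V)$, this number is at most $Ts^2/r^2$. Integrating over $r$ gives $\Phi_T(V)\le2Ts$, and hence

$$\Phi_T(V)\le2T\varepsilon_T(X,V).\tag{4}$$

The upper bound now follows from Lemma 8.

For the lower bound put $r=\varepsilon_T(X,Y)/2$. There is a finite $r$-separated set of $M$ queries with $Tr^2<M\kappa_Y(r)$. Draw the queries uniformly from it. Its points give patches $(\{x\},r,r/8)$ of total value $rT/8$. By Lemma 12, some instance has regret at least $T\varepsilon_T(X,Y)/64$. The same then holds for some realized sequence. $\square$

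*Proof of Theorem 2, second part.* Sufficiency follows from the first part. Suppose $T\varepsilon_T(X,Y)\ne O(f(T))$. We construct one query sequence, together with families as in Lemma 12 for which $w_k/f(T_k)\to\infty$. Set $T_0=0$.

If $X$ is not compact, it contains an infinite $r$-separated sequence for some $r\le\operatorname{diam}Y$. Use this as the query sequence. Since $\varepsilon_T\le1$, we can choose $T_k\ge2T_{k-1}$ with $T_k/f(T_k)\to\infty$. The patches $(\{x_t\},r,r/8)$ with $T_{k-1}<t\le T_k$ have value at least $rT_k/16$, as required.

Now let $X$ be compact. Call $S$ *large* if $T\varepsilon_T(S,Y)\ne O(f(T))$. Packing numbers are subadditive, so

$$\varepsilon_T(S\cup S',Y)\le\sqrt2\,\max\{\varepsilon_T(S,Y),\varepsilon_T(S',Y)\}.$$

By compactness, there is a point $e$ all of whose balls are large. If $e$ is isolated, then every nonempty set is large. Since $X$ is infinite, we may therefore take $e$ to be an accumulation point.

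At stage $k$ let $S=B(e,\delta_k)$, starting from $\delta_1=1$. As $T\to\infty$ we have $\varepsilon_T(S,Y)\to0$. So we can choose $T_k\ge2T_{k-1}$ such that $r=\varepsilon_{T_k}(S,Y)/2$ satisfies

$$rT_k\ge kf(T_k)\qquad\text{and}\qquad M:=\mathcal M(S,r)\ge2 .$$

Take $M$ points of $S$ that are $r$-separated, and discard the one closer than $r/2$ to $e$, if there is one. Allow each remaining point up to $\lfloor\mathcal M(Y,r)/r^2\rfloor\ge\kappa_Y(r)/r^2$ queries. The total allowance is at least $M\kappa_Y(r)/(2r^2)>T_k/2$.

Place $\lceil T_k/2\rceil$ of the queries of rounds $T_{k-1}<t\le T_k$ on these points, and place the rest at $e$. The patches $(\{x\},r,r/8)$ have value at least $kf(T_k)/16$. Their supports lie in $B(e,2\delta_k)\setminus B(e,r/4)$. Taking $\delta_{k+1}=r/8$ keeps all supports disjoint. $\square$

*Proof of Theorem 2, third part.* For necessity, apply Theorem 1 to a constant sequence, for which $\Phi_T(V)=T\varepsilon_T(V)$. For sufficiency, run anchored clustering with $E=X$. On every sequence $\Phi_T(Y,E)=0$, and (4) gives $\Phi_T(Y_j)\le2\sqrt{|X|}\,T\varepsilon_T(Y_j)$. Now apply Lemma 10. $\square$

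*Proof of Corollary 3.* Sufficiency is the first part of Theorem 1. For necessity, take $E$ from Lemma 14 and write $\varepsilon=\varepsilon_T(Y)$.

Each term in the supremum defining $W_T(Y,e)$ is at most $\min\{rT,\kappa_Y(r)/r\}$. For $r>\varepsilon$ we have $\kappa_Y(r)\le T\varepsilon^2$. Hence $W_T(Y,e)\le T\varepsilon$.

Because the support is infinite, there is $\delta\in(0,1]$ such that a query is at distance at least $\delta$ from $E$ with probability $q>0$. Since $\rho_T^Y\ge\varepsilon$, we get $\Phi_T(Y,E)\ge q\delta\,T\varepsilon$. Lemma 16 now gives $\Phi_T(Y)=O(\Phi_T(Y,E))=O(f(T))$. $\square$

## 5 CONCLUSIONS

We have determined, up to constant factors, which rates in $\omega(\log T)$ can be guaranteed on every instance of a Lipschitz contextual bandit problem. An instance-dependent constant lets the learner identify, for finitely many queries, a piece of the ad space that contains the best ad. Theorem 1 shows that this accounts for its entire benefit. For worst-case queries on an infinite space, and for i.i.d. queries with infinite support, the benefit disappears and clustering alone is optimal.

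Padding cannot be removed from the first part of Theorem 1. Query each vertex of a 3-regular expander on $T$ vertices once, with edge length $T^{-1/4}$ and two ads at distance $1$. Counting vertices in balls gives $\Phi_T(Y)=\Omega(T^{3/4}\log T)$. By the Poincaré inequality, however, each ad's payoff is on average within $O(T^{-1/4})$ of its mean. A bandit algorithm that ignores the queries therefore has regret $O(T^{3/4})$. A formula accurate up to constants for a given sequence in an arbitrary metric space would have to reflect concentration of measure.

Three further questions remain open. Our algorithm receives the anchors as input, and it would be better to learn them. We have characterized when regret $O(f)$ is possible on every instance, but not when $o(f)$ is. Finally, the set of eligible ads may depend on the query, as in Slivkins [2014], and we do not know the achievable rates in that model.
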